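# WayNet: Enforcing Nonconvex Hard Constraints with Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

An enforcement layer makes a neural network satisfy input-dependent constraints for every value of its parameters. For convex constraints, projection does this at no cost in expressive power. However, a continuous projection exists only onto a contractible set, which excludes obstacle avoidance, unit vectors and rotations. We determine when some other continuous layer can take its place. We treat compact feasible sets under a regularity condition implied by the linear independence constraint qualification. We introduce WayNet, a Lipschitz layer that is exactly feasible and, for such inequality constraints, has a closed form. If the feasible sets are *simply connected*, WayNet with $O(d)$ steps on $d$-dimensional inputs matches the accuracy of any unconstrained ReLU network up to a constant factor. The extra network size is polynomial and does not grow as the error tends to zero. Conversely, if the feasible sets are not simply connected, then no semialgebraic or saturating layer has this property, unless $\mathsf{NP}\subset\mathsf{P/poly}$. Both statements follow from an unconditional classification by the fundamental group of the feasible set. For example, rotations can be enforced with polynomial overhead if and only if $\oplus\mathsf P\subset\mathsf{P/poly}$.

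## 1 Introduction

A learned controller may have to keep its commands away from obstacles, and a learned solver may have to return admissible points. Such requirements take the form $f(x)\in\mathcal C(x)$, where the feasible set $\mathcal C(x)$ varies with the input. HardNet (Min and Azizan, 2024) meets them by appending a projection to the network. For affine and convex constraints, its authors showed that nothing is lost: if a network is close to a feasible target, then so is the projection of the same network.

This argument stops at the first hole in the feasible set. There is no continuous projection onto a sphere, onto the rotation group, or onto the free space around an obstacle. One can select a nearest feasible point discontinuously, but then an arbitrarily small change of the input or of the weights can make the output jump. One can instead iterate local corrections, but then feasibility depends on their convergence.

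A layer need not be a projection. It can read more numbers from the network than it outputs and decode them into a feasible point. The danger is that the network must now compute an encoding of the target, and the encoding may be far harder to compute than the target. A density theorem cannot detect this loss. We therefore ask:

> *For which constraints can a continuous layer guarantee feasibility without forcing the network to be much larger?*

The answer is that the threshold lies at simple connectivity.

**Contributions**

- **We construct an exact layer for nonconvex constraints.** WayNet is Lipschitz and feasible for all inputs and all weights. It has a closed form for any number of smooth inequalities whose active gradients are independent, and it needs only one feasible point at one input.
- **We prove that it preserves network size** for simply connected feasible sets (Theorem 5). This is the main result. The given network is reused unchanged, and an auxiliary network of polynomial size guides the layer to its output.
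- **We classify the remaining cases** (Theorem 7). Within a broad class of layers, universality is possible exactly when the feasible set is connected with finite fundamental group. Polynomial overhead is possible exactly when, in addition, exponentially long products in that group have small circuits.
- **We give a version that does not refer to any architecture** (Theorem 9). It concerns how quickly a target can be reached by models that stay feasible throughout training.

## 2 Related Work

**Convex Hard Constraints.** HardNet-Aff enforces affine constraints of full row rank in closed form, and HardNet-Cvx projects onto convex sets (Min and Azizan, 2024). CAffNet removes the rank condition (Zhao et al., 2026), and SOC-Net treats second-order cones (Oh et al., 2026). Schneider and Kuhn (2026) prove universality for a radial map into the interior of a convex set.

**Nonconvex Hard Constraints.** DC3 (Donti et al., 2021) and HardNet++ (Goertzen et al., 2026a) reduce violations iteratively. The latter converges under a Polyak–Łojasiewicz condition, and Goertzen et al. (2026b) prove universal approximation at a fixed iteration count. Homeomorphic projection (Liang et al., 2024) is designed for sets homeomorphic to a ball. ShardNet (Chung and Kousik, 2026) is exact on unions of polyhedra and makes a discrete choice among them. Kratsios et al. (2022) obtain constrained universality with measure-valued outputs, and Elamvazhuthi et al. (2026) analyze projections onto prox-regular sets. We know of no earlier bound on the network size needed behind a layer that is continuous and exactly feasible everywhere, for a general class of noncontractible sets. Table 1 summarizes the comparison.

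*Table 1: Layers for input-dependent hard constraints.*

| Method | Feasible sets | How feasibility is obtained |
|---|---|---|
| HardNet, CAffNet, SOC-Net | Convex | Exactly |
| Homeomorphic projection | Topological balls | By bisection through a learned map |
| DC3, HardNet++ | Nonlinear | In the limit, when the iteration converges |
| ShardNet | Unions of polyhedra | Exactly, with a discrete choice |
| WayNet | Any satisfying Assumption 2 | Exactly, by a Lipschitz map |

**Topological Obstructions in Learning.** Some continuous targets cannot be expressed through a given output representation. This has been studied for rotations (Zhou et al., 2019; Xiang and Li, 2020; Brégier, 2021) and for general manifolds (Kratsios and Papon, 2022). These obstructions concern the existence of a continuous encoding. Our size lower bound applies even when every target has one.

**Quantitative Topology and Complexity.** The *width* of a homotopy is the greatest length of a path traced by a point. Calder and Siegel (1980) bounded the width needed for maps into a compact manifold with finite fundamental group in terms of the dimension of the domain; see also Siegel and Williams (1984). Linear bounds of this kind go back to Gromov (1978), from whom we take the device of contracting the 1-skeleton. For a fixed feasible set, the bare existence of the chains in Proposition 6 is essentially due to these authors. Later work controls Lipschitz constants of homotopies (Chambers et al., 2018). What is new here is a homotopy of bounded width that can be *computed* with polynomial overhead, even when the map oscillates exponentially often. On the negative side, the link between continuous branches and counting problems appears in the work of Ko and Yu (2005) on complex logarithms and square roots.

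## 3 Preliminaries

### 3.1 Notation

The input domain is $\mathcal X=[0,1]^d$, and $\mathcal C(x)\subset\mathbb R^n$. We write $\|\cdot\|$ for the maximum norm of a vector and $\|f\|_\infty=\sup_x\|f(x)\|$. Let $\operatorname{ramp}(t)=\min\{1,\max\{0,t\}\}$, and let $\operatorname{clip}_\rho$ truncate each coordinate to $[-\rho,\rho]$.

A *network* is a feedforward ReLU network with rational weights; skip connections are allowed. Its size $|g|$ is the number of neurons (including inputs and outputs) and edges, plus the total bit length of its parameters. A network is $2^{|g|}$-Lipschitz and can be evaluated at rational points in polynomial time. Networks are dense in the continuous functions on any compact set (Leshno et al., 1993). Let $N_f(\epsilon)$ be the least size of a network $g$ with $\|g-f\|_\infty\le\epsilon$.

A *target* is a continuous $f:\mathcal X\to\mathbb R^n$ with $f(x)\in\mathcal C(x)$ for all $x$.

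### 3.2 Enforcement Layers and Expressive Power

**Definition 1.** A *layer* is a continuous map $\mathcal P:\mathcal X\times\mathbb R^k\to\mathbb R^n$, for some $k$, such that $\mathcal P(x,z)\in\mathcal C(x)$ for all $x,z$. Write $\mathcal P(h)(x)=\mathcal P(x,h(x))$. Let $N_f^{\mathcal P}(\epsilon)$ be the least size of a network $h$ with $\|\mathcal P(h)-f\|_\infty\le\epsilon$. The layer is

- a *projection* if $k=n$ and $\mathcal P(x,y)=y$ for all $y\in\mathcal C(x)$;
- *universal* if $N_f^{\mathcal P}(\epsilon)<\infty$ for all targets $f$ and all $\epsilon>0$;
- *size-preserving* if there are $c,\epsilon_0>0$ with $N_f^{\mathcal P}(c\epsilon)\le N_f(\epsilon)^c$ for all targets $f$ and all $\epsilon\in(0,\epsilon_0]$;
- *tame* if it is a uniform limit on $\mathcal X\times\mathbb R^k$ of continuous semialgebraic maps, which need not be feasible.

Tameness is used only in the negative results. It excludes layers that store an infinite table of targets along an unbounded coordinate of $z$. Every layer assembled from finitely many arithmetic operations, roots, ReLUs, matrix inversions and unique minimizers of semialgebraic optimization problems is tame. So is every *saturating* layer, meaning a continuous map on a compact box preceded by clipping, a sigmoid or $\tanh$. This follows from the Stone–Weierstrass theorem.

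### 3.3 Succinct Products

For a finite group $H$, the *succinct word problem* $\mathrm{SWP}(H)$ is the following. Given a Boolean circuit $D$ with $b$ inputs whose outputs encode elements of $H$, compute
$$D(0)\,D(1)\cdots D(2^b-1).$$
We write $\mathrm{SWP}(H)\in\mathsf{P/poly}$ if this problem has Boolean circuits of polynomial size. That holds trivially when $H=\{1\}$. The problem $\mathrm{SWP}(\mathbb Z/2)$ is the standard $\oplus\mathsf P$-complete problem. In general,
$$H\neq\{1\}\ \text{ and }\ \mathrm{SWP}(H)\in\mathsf{P/poly}\quad\Longrightarrow\quad\mathsf{NP}\subset\mathsf{P/poly}.\tag{1}$$
Indeed, let $D$ output a fixed nonidentity element on the satisfying assignments of a formula and the identity elsewhere. The product distinguishes formulas with no solution from those with exactly one. Then (1) follows from the theorems of Valiant and Vazirani (1986) and Adleman (1978).

## 4 WayNet: Hard Constraints beyond Convexity

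### 4.1 Imposing Input-Dependent Nonconvex Constraints

We assume that *small* violations can be repaired.

**Assumption 2.** The sets $\mathcal C(x)$ are nonempty and compact, and there are $\rho\in(0,1]$ and $\kappa\ge1$ such that:

1. $x\mapsto\mathcal C(x)$ is $\kappa$-Lipschitz in the Hausdorff distance;
2. on the tube $\mathcal T=\{(x,y):x\in\mathcal X,\ \operatorname{dist}(y,\mathcal C(x))\le\rho\}$ there is a $\kappa$-Lipschitz map $r$ with $r(x,y)\in\mathcal C(x)$, and $r(x,y)=y$ whenever $y\in\mathcal C(x)$.

For a fixed compact smooth manifold without boundary, $r$ can be the nearest-point map, such as normalization for the sphere. For inequalities there is an explicit choice; the proof is in Appendix A.1.

**Proposition 3.** *Let $\mathcal C(x)=\{y:\varphi(x,y)\le0\}$, where $\varphi:\mathbb R^{d+n}\to\mathbb R^{n_c}$ is $C^2$. Suppose that $\Gamma=\{(x,y):x\in\mathcal X,\ y\in\mathcal C(x)\}$ is nonempty and compact, and that at each point of $\Gamma$ the gradients $\nabla_y\varphi_i$ of the active constraints are linearly independent. Then Assumption 2 holds with*
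$$r(x,y)=y-2\max_i\mathsf{ReLU}(\varphi_i)\;J^\top\big(JJ^\top+\operatorname{diag}(\varphi)^2\big)^{-1}\mathbf 1,\tag{2}$$
*where $\varphi$ and $J=\partial\varphi/\partial y$ are evaluated at $(x,y)$.*

Assumption 2 is in force from now on. Put $\mathcal C_0=\mathcal C(0)$ and $r_0=r(0,\cdot)$, fix $y_*\in\mathcal C_0$, and let
$$G=\pi_1(\mathcal C_0,y_*).$$

Local repairs let us carry a feasible point from one input to another. Let $m=\lceil2\kappa/\rho\rceil$. For $y\in\mathcal C(x)$, define $T_{x\to x'}(y)=y^{(m)}$, where
$$y^{(0)}=y,\qquad y^{(j)}=r\big(x+\tfrac jm(x'-x),\,y^{(j-1)}\big).$$
In particular, $f_*(x)=T_{0\to x}(y_*)$ is a feasible function.

In WayNet, the network outputs $K$ *waypoints* $z_1,\dots,z_K\in\mathbb R^n$. The layer starts at $f_*(x)$, takes one bounded step toward each waypoint, and repairs after each step:
$$\textsf{WayNet}:\qquad y_0=f_*(x),\qquad y_j=r\big(x,\;y_{j-1}+\operatorname{clip}_\rho(z_j-y_{j-1})\big),\qquad\mathcal P_K(x,z)=y_K.\tag{3}$$
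If the waypoints roughly follow a feasible path, only the last one affects the output; see Appendix A.2.

**Proposition 4.** *$\mathcal P_K$ is a Lipschitz, tame layer. Let $\delta=\rho/(3\kappa)$. Suppose that $w_0=f_*(x)$ and $w_1,\dots,w_K\in\mathcal C(x)$ satisfy $\|w_j-w_{j-1}\|\le\delta$ and $\|z_j-w_j\|\le\delta$ for $1\le j\le K$. Then $\mathcal P_K(x,z)=r(x,z_K)$.*

### 4.2 Polynomial Overhead for Simply Connected Constraints

In the next two statements, $N_r$ denotes the least size of a network within $\epsilon_0$ of $r$ on $\mathcal T$. It depends on the constraint but not on the target. The following theorem is proved in Appendix A.4.

**Theorem 5.** *Suppose $\mathcal C_0$ is connected and $G$ is finite. There are an integer $c$ and $\epsilon_0>0$, depending only on $\rho,\kappa,\mathcal C_0,r_0,y_*$, such that the following holds with $K=cd$. For every target $f$ there is a network $h:\mathcal X\to\mathbb R^{(K-1)n}$ such that*
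$$\mathcal P_K\big(x,(h(x),g(x))\big)=r(x,g(x))\qquad\text{for all }x\in\mathcal X$$
*whenever $\|g-f\|_\infty\le\epsilon_0$. Hence $\mathcal P_K$ is universal.*

*If $\mathcal C_0$ is simply connected, or more generally if $\mathrm{SWP}(G)\in\mathsf{P/poly}$, then for all $\epsilon\le\epsilon_0$,*
$$N_f^{\mathcal P_K}(\kappa\epsilon)\;\le\;N_f(\epsilon)+K\big(N_f(\epsilon_0)+N_r\big)^c.\tag{4}$$
*In particular, $\mathcal P_K$ is size-preserving.*

The layer is fixed before the target is chosen, and the exponent $c$ does not depend on $d$. The overhead in (4) is additive and involves only the fixed accuracy $\epsilon_0$. Thus asymptotic approximation rates for unconstrained networks carry over to exactly feasible ones.

The waypoints come from the following result, proved in Appendix A.3.

**Proposition 6 (Short Chains).** *Suppose $\mathcal C_0$ is connected and $G$ is finite. For every $\delta>0$ there are an integer $c$ and $\epsilon_0\in(0,\delta]$, depending only on $\delta,\rho,\kappa,\mathcal C_0,r_0,y_*$, with the following property. For every target $f$ there are targets*
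$$f_*=w_0,\ w_1,\ \dots,\ w_{cd}=f\qquad\text{with}\qquad\|w_j-w_{j-1}\|_\infty\le\delta.$$
*If $\mathrm{SWP}(G)\in\mathsf{P/poly}$, they can be chosen with $N_{w_j}(\delta)\le(N_f(\epsilon_0)+N_r)^c$.*

To see the difficulty, take a fixed feasible set. The obvious route to $f(x)$ is the path $t\mapsto f(tx)$. Its length can be exponential in the network size, and it must be shortened continuously in $x$.

We first use simple connectivity to deform $f$ so that it is constant except where two walls of a very fine grid meet. We then slide $x$ diagonally out of the domain. The grid has slightly different spacings in different coordinates, as on a vernier scale. Although $x$ crosses exponentially many walls, only $O(d)$ of the crossings coincide with another one, and these can be found by rounding. The waypoints are placed at the coincidences.

### 4.3 A Complete Classification

No other tame layer can enlarge the class of constraints covered by Theorem 5; see Appendix A.5. Part 1 below is a variant of a classical fact about retracts and is included for comparison.

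**Theorem 7.** *Under Assumption 2:*

1. *A projection exists if and only if $\mathcal C_0$ is contractible.*
2. *A tame universal layer exists if and only if $\mathcal C_0$ is connected and $G$ is finite.*
3. *A tame size-preserving layer exists if and only if $\mathcal C_0$ is connected, $G$ is finite, and $\mathrm{SWP}(G)\in\mathsf{P/poly}$.*

*In particular, if $\mathsf{NP}\not\subset\mathsf{P/poly}$, then a tame size-preserving layer exists if and only if $\mathcal C_0$ is simply connected.*

The reason for part 3 is that the network's output must record which loops the target has traversed so far. A small network can describe exponentially many loops, and their product is hard to compute. Since $\pi_1(SO(3))=\mathbb Z/2$, we obtain the following corollary. It shows that the last statement of Theorem 7 cannot be made unconditional without proving a major circuit lower bound.

**Corollary 8.** *The constraint $f(x)\in SO(3)$ has a tame universal layer for every $d$. It has a tame size-preserving layer if and only if $\oplus\mathsf P\subset\mathsf{P/poly}$.*

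### 4.4 Staying Feasible throughout Training

The same division appears without any mention of layers. A *$\delta$-path* to a target $f$ is a sequence of networks $g_0,\dots,g_L$ such that

- $\operatorname{dist}(g_t(x),\mathcal C(x))\le\delta$ for all $t$ and $x$, and
- consecutive terms of $f_*,g_0,\dots,g_L,f$ are uniformly within $\delta$.

Its *cost* is $\sum_t|g_t|$. This models a training run that stays nearly feasible and takes small steps in function space. The models may be parameterized differently at every step. The proof of the next theorem is in Appendix A.6.

**Theorem 9.** *Fix $0<\delta\le\rho/10$. If $\mathcal C_0$ is simply connected, there are $c,\epsilon_0>0$ such that every target $f$ has a $\delta$-path of cost at most $N_f(\epsilon_0)^c$, with $L=O(d)$. If $G$ has a nontrivial finite quotient, no such cost bound holds, for any $L$, unless $\mathsf{NP}\subset\mathsf{P/poly}$.*

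**Remark 10.** Assumption 2 prevents the topology of $\mathcal C(x)$ from changing with $x$, and some such condition is needed. Let $d=2$ and $\mathcal C(x)=\{y\in S^2:y_3\le\psi(x)\}$, where $\psi:\mathcal X\to[0,1]$ is continuous, equals $0$ on $\partial\mathcal X$, and equals $1$ on an inner square. Every $\mathcal C(x)$ is simply connected. A target sends $\partial\mathcal X$ into the lower hemisphere, so it has a degree, and all integers occur. For any layer, the homotopy $\mathcal P(th)$, $t\in[0,1]$, shows that all models have the same degree. Uniformly close targets have equal degree, so no layer is universal.

## 5 Examples

Table 2 applies Theorem 7. In the obstacle examples, the obstacles move smoothly with $x$ and touch neither each other nor the outer boundary. Proposition 3 then applies, and (2) and (3) give the whole layer in closed form.

*Table 2: The best guarantee available to a tame layer.*

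| Feasible set | $G$ | Projection | Universal | Size-preserving |
|---|---|---|---|---|
| Contractible | $1$ | Yes | Yes | Yes |
| Ball in $\mathbb R^3$ minus moving ellipsoids | $1$ | No | Yes | Yes |
| Unit vectors in $\mathbb R^n$, $n\ge3$ | $1$ | No | Yes | Yes |
| Orthonormal $k$-frames in $\mathbb R^n$, $1\le k\le n-2$ | $1$ | No | Yes | Yes |
| Rotations of $\mathbb R^3$ | $\mathbb Z/2$ | No | Yes | Iff $\oplus\mathsf P\subset\mathsf{P/poly}$ |
| Disk in $\mathbb R^2$ minus moving ellipses | Free | No | No | No |

The last row concerns a single fixed layer. For any connected $\mathcal C_0$, a target $f$ is joined to $T_{0\to x}(f(0))$ by the feasible homotopy $T_{tx\to x}(f(tx))$, and hence to $f_*$. By Proposition 4, WayNet therefore still approximates $f$ if $K$ is allowed to depend on $f$.

## 6 Conclusion

We determined which regular input-dependent constraints can be enforced by a continuous tame layer without loss of expressive power. Every simply connected constraint can, by an explicit layer and with polynomial overhead. Under a standard complexity assumption, no other can.

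These results concern representation in the uniform norm. We have not shown that gradient descent finds the waypoints, and we report no experiments. Our constants depend on the geometry of $\mathcal C_0$ and may be large. Bounding them in the output dimension for concrete families of constraints is a natural next problem.

## Appendix A. Proofs

The set $\mathcal C_0$ is a retract of a neighborhood in $\mathbb R^n$, so it is locally contractible. If it is connected, it is therefore path-connected and has a universal cover. We use standard facts about covering spaces and homotopy extension from Hatcher (2002).

### A.1 Proof of Proposition 3

Let $S=JJ^\top+\operatorname{diag}(\varphi)^2$. At a point of $\Gamma$, the equality $u^\top Su=0$ forces $u$ to be supported on the active constraints and to satisfy $J^\top u=0$. Hence $u=0$. So $S$ is invertible near $\Gamma$, and $v=J^\top S^{-1}\mathbf 1$ is $C^1$ there. From
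$$Jv=\mathbf 1-\operatorname{diag}(\varphi)^2S^{-1}\mathbf 1$$
we get $\nabla_y\varphi_i\cdot v=1$ wherever $\varphi_i=0$.

Write $\nu=\max_i\mathsf{ReLU}(\varphi_i)$, so that $r=y-2\nu v$. On $\Gamma$ we have $r=y$. Fix a point of $\Gamma$ and let $(x,y)$ be close to it. The whole segment from $(x,y)$ to $(x,r(x,y))$ is then close to it as well, so the constraints that are inactive there stay negative. For an active constraint $i$, the mean value theorem gives a point $y'$ of the segment with
$$\varphi_i(x,r(x,y))=\varphi_i(x,y)-2\nu\,\nabla_y\varphi_i(x,y')\cdot v(x,y)\le\nu-2\nu\cdot\tfrac12=0.$$

Thus $\varphi(x,r(x,y))\le0$ on an open neighborhood of $\Gamma$, on which $r$ is locally Lipschitz. This neighborhood contains the closed $\rho$-neighborhood of $\Gamma$ for some $\rho\in(0,1]$. That set is compact, so $r$ is $\kappa$-Lipschitz on it for some $\kappa\ge1$. It contains $\mathcal T$.

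Finally, let $y\in\mathcal C(x)$ and $\|x'-x\|\le\rho$. Then $r(x',y)\in\mathcal C(x')$ and $\|r(x',y)-y\|\le\kappa\|x'-x\|$. Subdividing segments in $\mathcal X$ shows that every $\mathcal C(x)$ is nonempty and that $\mathcal C$ is $\kappa$-Lipschitz. ∎

### A.2 Proof of Proposition 4

Put $\Lambda=(m+1)\kappa^m$.

**Lemma 11.**

*(a) $T_{x\to x'}$ maps $\mathcal C(x)$ into $\mathcal C(x')$, and $T_{x\to x}$ is the identity. The map $(x,x',y)\mapsto T_{x\to x'}(y)$ is $\Lambda$-Lipschitz.*

*(b) Let $\epsilon\le\rho/(2\Lambda)$, and let $\hat r$ be a network within $\epsilon$ of $r$ on $\mathcal T$. Define the network $\hat T$ by replacing $r$ with $\hat r$. If $y\in\mathcal C(x)$ and $\|\hat y-y\|\le\epsilon$, then $\|\hat T_{x\to x'}(\hat y)-T_{x\to x'}(y)\|\le\Lambda\epsilon$.*

*Proof.* Each $y^{(j-1)}$ is within $\kappa/m\le\rho/2$ of the next feasible set, so $T$ is well defined. Each of the $m$ stages multiplies the Lipschitz bound by at most $\kappa$. This gives (a).

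For (b), let $e_j$ be the error after stage $j$. If $e_{j-1}\le\rho/2$, the next argument of $\hat r$ lies in $\mathcal T$, and $e_j\le\kappa e_{j-1}+\epsilon$. By induction, $e_j\le(j+1)\kappa^j\epsilon\le\Lambda\epsilon\le\rho/2$. ∎

We now prove the proposition. By induction, every argument of $r$ in (3) lies in $\mathcal T$ and every $y_j$ is feasible. The layer is a composition of Lipschitz maps. If all feasible sets lie in $[-B,B]^n$, then $\mathcal P_K(x,z)=\mathcal P_K(x,\operatorname{clip}_{B+\rho}z)$. So the layer is saturating, and therefore tame.

For the last claim, suppose $\|y_{j-1}-w_{j-1}\|\le\kappa\delta$, which holds for $j=1$. Then
$$\|z_j-y_{j-1}\|\le\delta+\delta+\kappa\delta\le\rho.$$
Hence no clipping occurs, $y_j=r(x,z_j)$, and $\|y_j-w_j\|=\|r(x,z_j)-r(x,w_j)\|\le\kappa\delta$. ∎

### A.3 Proof of Proposition 6

We first record how to turn a Boolean circuit into a uniform approximation. The median device is known (Lu et al., 2021; Fearnley et al., 2021).

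**Lemma 12.** *Let $w:\mathcal X\to\mathbb R^n$. Suppose a Boolean circuit of size $S$ maps each $\hat x\in\mathcal X\cap2^{-b}\mathbb Z^d$ to a vector, written in binary, that is within $\alpha$ of $w(x)$ for all $x\in\mathcal X$ with $\|x-\hat x\|\le2^{-b}$. Then $N_w(\alpha)\le\operatorname{poly}(S,b,d)$.*

*Proof.* Let $\zeta=1/(2d+1)$. Given $u\in[0,2^{b+1})$, run through $l=b,\dots,0$. At each stage, compute $\operatorname{ramp}((u-2^l)/\zeta)$ and subtract $2^l$ times this value from $u$. If the fractional part of $u$ is at least $\zeta$, the computed values are exactly the binary digits of $\lfloor u\rfloor$.

For each $j=0,\dots,2d$, apply this to $u=2^bx_i+j\zeta$ for all $i$. Feed the digits to a copy of the circuit, whose gates ReLUs simulate exactly on Boolean values. For each $i$, only one $j$ gives a fractional part below $\zeta$. So at least $d+1$ copies receive a grid point of $\mathcal X$ within $2^{-b}$ of $x$, and their outputs are within $\alpha$ of $w(x)$. The coordinatewise median of all $2d+1$ outputs is then within $\alpha$ of $w(x)$. A sorting network of minima and maxima computes it. ∎

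The central step treats a fixed feasible set.

**Lemma 13.** *Suppose $\mathcal C_0$ is connected and $G$ is finite, and let $\alpha>0$. There are $\gamma>0$ and an integer $q$, independent of $d$, with the following property. Let $\bar f:\mathcal X\to\mathcal C_0$, and let $\bar g$ be a network with $\|\bar g-\bar f\|_\infty\le\gamma$. Then there are continuous maps $v_0,\dots,v_{(2d+1)q}:\mathcal X\to\mathcal C_0$ with*
$$v_0\equiv y_*,\qquad\|v_j-v_{j-1}\|_\infty\le\alpha,\qquad\|v_{(2d+1)q}-\bar f\|_\infty\le\alpha.$$
*If $\mathrm{SWP}(G)\in\mathsf{P/poly}$, then $N_{v_j}(\alpha)\le\operatorname{poly}(|\bar g|)$, for a polynomial independent of $d$, $\bar f$ and $\bar g$.*

*Proof.*

**Step 1: a finite model of $\mathcal C_0$.** Fix a rational $\gamma$ with $0<3\gamma\le\min\{\rho,\alpha/\kappa\}$. Let $V$ be the finite set of points of $\gamma\mathbb Z^n$ within $2\gamma$ of $\mathcal C_0$. Let $\mathcal K$ be the abstract simplicial complex whose simplices are the subsets of $V$ of diameter at most $\gamma$. We regard a point of a simplicial complex as a probability vector on its vertices, with the $\ell^1$ metric. For $\lambda\in\mathcal K$, the point $\sum_v\lambda_vv$ is within $3\gamma\le\rho$ of $\mathcal C_0$. So
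$$\iota(\lambda)=r_0\Big(\sum_v\lambda_vv\Big)$$
defines a continuous map $\mathcal K\to\mathcal C_0$.

Let $\pi:\tilde{\mathcal K}\to\mathcal K$ be the pullback along $\iota$ of the universal cover of $\mathcal C_0$. It has $|G|$ sheets, so $\tilde{\mathcal K}$ is a finite simplicial complex and $\pi$ is simplicial. If $G$ is trivial, then $\tilde{\mathcal K}=\mathcal K$.

The map $\iota\circ\pi$ factors through a simply connected space. Its restriction to the 1-skeleton is therefore homotopic to the constant $y_*$. By homotopy extension, there is a homotopy $\Phi_s:\tilde{\mathcal K}\to\mathcal C_0$, $s\in[0,1]$, with
$$\Phi_1=\iota\circ\pi,\qquad\Phi_0=y_*\ \text{ on the 1-skeleton}.$$
By uniform continuity, there is a positive integer $q$ such that
$$|s-s'|\le1/q,\quad\|\lambda-\lambda'\|_1\le2/q\quad\Longrightarrow\quad\|\Phi_s(\lambda)-\Phi_{s'}(\lambda')\|\le\alpha/2.\tag{5}$$
Nothing in this step depends on $d$, $\bar f$ or $\bar g$.

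**Step 2: labeling a grid.** Let $R=\lceil2^{|\bar g|}/\gamma\rceil$. For $a\in\{0,\dots,R\}^d$, obtain $\ell(a)\in V$ by rounding each coordinate of $\bar g(a/R)$ down to $\gamma\mathbb Z$. If $\|a-a'\|\le1$, the values $\bar g(a/R)$ and $\bar g(a'/R)$ are within $\gamma$, and hence $\|\ell(a)-\ell(a')\|\le\gamma$.

So $\ell$ is a simplicial map from the standard (Kuhn) triangulation of $[0,R]^d$ to $\mathcal K$. Since the box is simply connected, $\ell$ lifts to a simplicial map $\tilde\ell$ into $\tilde{\mathcal K}$. Its value at $u\in[0,R]^d$ is
$$\lambda(u)=\int_0^1e_{\tilde\ell(\lfloor u+s\mathbf 1\rfloor)}\,ds,$$
where $e_v$ is the unit vector of the vertex $v$. The set of $s\in[0,1)$ with $\lfloor u_i+s\rfloor\ne\lfloor u_i'+s\rfloor$ has measure at most $|u_i-u_i'|$. Therefore
$$\|\lambda(u)-\lambda(u')\|_1\le2\|u-u'\|_1.\tag{6}$$
Moreover,
$$\Phi_0(\lambda(u))=y_*\quad\text{if at most one coordinate of $u$ is not an integer},\tag{7}$$
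because $\lambda(u)$ then lies in the 1-skeleton.

**Step 3: staircases that rarely move together.** Put
$$M=4R,\qquad p_i=1+M^{-i}\quad(1\le i\le d),\qquad\eta=\frac{M^{-d}}{8d}.$$
A *crossing* is a pair $(i,a)$ of integers with $1\le i\le d$ and $0\le a<R$. For $x\in\mathcal X$ and $t\in[0,R]$, define
$$\tau_{i,a}(x)=Rx_i-ap_i,\qquad\chi_{i,a}(x,t)=\operatorname{ramp}\Big(\frac{\tau_{i,a}(x)-t}{\eta}\Big),\qquad u_i(x,t)=\sum_{a=0}^{R-1}\chi_{i,a}(x,t).$$
Then $u(x,R)=0$. Since $a\le ap_i$ and $ap_i+\eta\le a+1$, we also have
$$\lfloor Rx_i\rfloor\le u_i(x,0)\le\lceil Rx_i\rceil.$$
So every grid point $a$ contributing to $\lambda(u(x,0))$ satisfies $\|a-Rx\|\le1$. Its label $\ell(a)$ is within $2\gamma$ of $\bar g(x)$, and thus within $3\gamma$ of $\bar f(x)$. It follows that
$$\|\Phi_1(\lambda(u(x,0)))-\bar f(x)\|\le3\kappa\gamma\le\alpha.\tag{8}$$

Let $\mathcal O(x)$ be the graph on the crossings that joins $(i,a)$ and $(j,b)$ when $i\ne j$ and $|\tau_{i,a}(x)-\tau_{j,b}(x)|<2\eta$.

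*Claim: for every $x$, the graph $\mathcal O(x)$ has at most $2(d-1)$ non-isolated vertices.*

A spanning forest of $\mathcal O(x)$ has an edge at every non-isolated vertex. So it suffices to show that such a forest has at most $d-1$ edges. Suppose it has more. Replace each crossing by its coordinate $i$. This gives a loopless multigraph with $d$ vertices and at least $d$ edges, which contains a cycle.

Hence there are distinct coordinates $i_1,\dots,i_L$, with $2\le L\le d$, and distinct forest edges joining $(i_l,a_l)$ to $(i_{l+1},b_{l+1})$, with indices taken modulo $L$. When we sum around the cycle, $x$ cancels:
$$\sum_l\big(\tau_{i_l,a_l}-\tau_{i_{l+1},b_{l+1}}\big)=\sum_l(b_l-a_l)\,p_{i_l}.$$
The left side has absolute value below $2d\eta<M^{-d}$. The right side is an integer multiple of $M^{-d}$, so it vanishes.

Suppose that some $b_l\neq a_l$, and choose such an $l$ with $i_l$ largest. Multiplying the sum by $M^{i_l}$ shows that $M$ divides $b_l-a_l$. This is impossible, since $0<|b_l-a_l|<R$. So $a_l=b_l$ for all $l$, and the distinct edges form a cycle in the forest. This contradiction proves the claim.

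**Step 4: a clock that skips the idle time.** Give each crossing the weight
$$\omega_{i,a}(x)=\max_{j\ne i,\ b}\operatorname{ramp}\Big(2-\frac{|\tau_{i,a}(x)-\tau_{j,b}(x)|}{\eta}\Big),$$
with $\omega_{i,a}=0$ if $d=1$. Only non-isolated vertices of $\mathcal O(x)$ have positive weight. Define
$$\mu(x,t)=\frac tR+\sum_{i,a}\omega_{i,a}(x)\big(\chi_{i,a}(x,0)-\chi_{i,a}(x,t)\big).$$
As a function of $t$, this starts at $0$ and increases with slope at least $1/R$. By the claim, $\mu(x,R)\le2d-1$.

For $j=0,\dots,2dq$, let $t_j(x)\in[0,R]$ be the unique solution of
$$\mu(x,t)=\min\{j/q,\ \mu(x,R)\}.$$
Then $t_0=0$ and $t_{2dq}=R$. If $\mu$ is $L_\mu$-Lipschitz in $x$, the slope bound shows that $t_j$ is $2RL_\mu$-Lipschitz.

Put $F(x,t)=\Phi_0(\lambda(u(x,t)))$. We show that
$$\|F(x,t_j(x))-F(x,t_{j+1}(x))\|\le\alpha.\tag{9}$$

Fix $x$. Say that $(i,a)$ is *running* at time $t$ if $\tau_{i,a}-\eta<t<\tau_{i,a}$. At most one crossing of each coordinate runs at any time, and $u_i$ is an integer when none of coordinate $i$ does. Call $t$ *busy* if at least two crossings are running. The busy times form an open set. By (7), $F=y_*$ at all other times.

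Let $[t,t']\subset[t_j,t_{j+1}]$ be an interval whose interior consists of busy times. Any crossing that runs during it does so together with a crossing of another coordinate, and so has weight $1$. Hence
$$\|u(x,t)-u(x,t')\|_1\le\mu(x,t')-\mu(x,t)\le1/q.$$
By (5) and (6), $\|F(x,t)-F(x,t')\|\le\alpha/2$.

If all of $[t_j,t_{j+1}]$ is busy, this proves (9). Otherwise, let $t^-$ and $t^+$ be its first and last non-busy times. We have $F=y_*$ at both, and the bound above applies to $[t_j,t^-]$ and to $[t^+,t_{j+1}]$. This again proves (9).

The chain $v_0,\dots,v_{(2d+1)q}$ is now
$$F(x,t_{2dq}(x)),\ \dots,\ F(x,t_0(x)),\qquad\Phi_{1/q}(\lambda(u(x,0))),\ \dots,\ \Phi_1(\lambda(u(x,0))).$$
Its first term is $y_*$, because $u(x,R)=0$. The remaining properties follow from (9), (5) and (8).

**Step 5: computing the chain.** Let $N=|\bar g|$, and note that $N\ge d$. The numbers $R$, $p_i$ and $\eta$ have $\operatorname{poly}(N)$ bits. Each $\chi_{i,a}$ and $\omega_{i,a}$ takes values in $[0,1]$ and is $O(R/\eta)$-Lipschitz, and there are $dR$ crossings. So each map
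$$\lambda_j(x)=\lambda\big(u(x,t_j(x))\big)$$
is $2^{\operatorname{poly}(N)}$-Lipschitz. We show that $\lambda_j(x)$ is computed exactly by a circuit of polynomial size when $x$ is a rational point with $\operatorname{poly}(N)$ bits.

*The graph $\mathcal O(x)$.* Fix $i\ne i'$ and suppose that $(i,a)$ is adjacent to $(i',b)$. We have
$$\tau_{i,a}-\tau_{i',b}=R(x_i-x_{i'})-(a-b)-(aM^{-i}-bM^{-i'}).$$
The last bracket has absolute value below $1/4$, and $2\eta<1/4$. So $\Delta=a-b$ is the integer nearest to $R(x_i-x_{i'})$. Next,
$$\tau_{i,a}-\tau_{i',b}=R(x_i-x_{i'})-\Delta p_i-b(p_i-p_{i'}),$$
and $|p_i-p_{i'}|\ge M^{-d}\ge8\eta$. So $b$ is the integer nearest to
$$\frac{R(x_i-x_{i'})-\Delta p_i}{p_i-p_{i'}}.$$
Each pair of coordinates thus has one candidate edge. Testing the candidates yields all edges and all nonzero weights in polynomial time.

*The time $t_j(x)$.* The function $\mu(x,\cdot)$ is now an explicit piecewise linear function with $O(d)$ breakpoints. It can be inverted in polynomial time.

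*The point $u(x,t)$.* Let $a^*=\lfloor(Rx_i-t)/p_i\rfloor$. Then $\chi_{i,a}=1$ for $a<a^*$ and $\chi_{i,a}=0$ for $a>a^*$. So at most one term of the sum needs to be evaluated.

*The vector $\lambda(u)$.* Sorting the fractional parts of $u$ gives at most $d+1$ grid points $a$ and their weights. Each $\ell(a)$ is obtained by evaluating $\bar g$. If $G$ is trivial, then $\tilde\ell=\ell$ and we are done.

In general, identify the fiber of $\pi$ over each vertex with $G$, so that lifting an oriented edge multiplies on the right by a fixed element of $G$. Walk from $0$ to $a$ in the grid by increasing one coordinate after another. Then $\tilde\ell(a)$ is determined by $\ell(a)$ and the product of the elements along the image of this walk. There are at most $dR$ factors, and each is computable in polynomial time from its index. This is an instance of $\mathrm{SWP}(G)$ of polynomial size.

Finally, fix a finite set of rational points that is $1/q$-dense in $\tilde{\mathcal K}$. At these points, store binary approximations of $\Phi_0,\Phi_{1/q},\dots,\Phi_1$ with error at most $\alpha/2$. This table has constant size. Choose $b=\operatorname{poly}(N)$ so that $\|x-\hat x\|\le2^{-b}$ implies $\|\lambda_j(x)-\lambda_j(\hat x)\|_1\le1/q$ for all $j$.

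Every map in the chain has the form $\Phi_{i/q}\circ\lambda_j$. Given $\hat x$, compute $\lambda_j(\hat x)$ and output the stored value of $\Phi_{i/q}$ at a nearest table point. By (5), this is within $\alpha$ of $\Phi_{i/q}(\lambda_j(x))$. Lemma 12 completes the proof. ∎

**Proof of Proposition 6.** We may assume $\delta\le\rho/2$. Apply Lemma 13 with $\alpha=\delta/\Lambda$, and put
$$\epsilon_0=\min\{\gamma/\Lambda,\ \delta/\Lambda^2\}.$$
Let $g_0$ and $\hat r$ be smallest networks within $\epsilon_0$ of $f$ and $r$. Define
$$\bar f(x)=T_{x\to0}(f(x)),\qquad\bar g(x)=\hat T_{x\to0}(g_0(x)).$$
Lemma 11(b) gives $\|\bar g-\bar f\|_\infty\le\gamma$, so Lemma 13 provides maps $v_j$.

The first part of the chain consists of the targets $T_{0\to x}(v_j(x))$. It starts at $f_*$ and has steps of size at most $\Lambda\alpha=\delta$. It ends within $\delta$ of $T_{0\to x}(\bar f(x))$.

The second part is sampled from the family of targets
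$$x\mapsto T_{sx\to x}\big(T_{x\to sx}(f(x))\big),\qquad s\in[0,1].$$
This family runs from $T_{0\to x}(\bar f(x))$ to $f$ and is $\Lambda^2$-Lipschitz in $s$. So $\lceil\Lambda^2/\delta\rceil$ equal steps suffice. The total number of steps is at most $cd$ for a suitable $c$, and we pad the chain by repeating $f$.

Now suppose $\mathrm{SWP}(G)\in\mathsf{P/poly}$. In both parts, replace $T$ by $\hat T$, $f$ by $g_0$, and $v_j$ by its $\alpha$-approximation from Lemma 13. By Lemma 11(b), the errors are at most $\Lambda\alpha=\delta$ in the first part and $\Lambda^2\epsilon_0\le\delta$ in the second. All these networks have size polynomial in $|g_0|+|\hat r|$. Enlarging $c$ gives the stated bound. ∎

### A.4 Proof of Theorem 5

Apply Proposition 6 with $\delta=\rho/(3\kappa)$, and let $K=cd$. Let $h$ consist of smallest networks within $\delta$ of $w_1,\dots,w_{K-1}$, placed in parallel. If $\|g-f\|_\infty\le\epsilon_0\le\delta$, then $g$ is within $\delta$ of $w_K=f$. By Proposition 4, the output of the layer is $r(x,g(x))$. Since $r(x,f(x))=f(x)$, its error is at most $\kappa\|g-f\|_\infty$. This proves universality, and the size bound of Proposition 6 gives (4).

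For $\epsilon\le\epsilon_0$ we have $2\le N_f(\epsilon_0)\le N_f(\epsilon)$. The numbers $K$ and $N_r$ do not depend on $f$ or $\epsilon$. So the right side of (4) is at most a fixed power of $N_f(\epsilon)$. ∎

### A.5 Proof of Theorem 7

**Part 1.** A projection makes $\mathcal C_0$ a retract of $\mathbb R^n$, so $\mathcal C_0$ is contractible.

Conversely, let $Q_s:\mathcal C_0\to\mathcal C_0$ be a homotopy from the constant $y_*$ to the identity. For $(x,y)$ in the compact set $\Gamma=\{(x,y):y\in\mathcal C(x)\}$, follow first $T_{0\to x}(Q_s(T_{x\to0}(y)))$ and then $T_{sx\to x}(T_{x\to sx}(y))$. This is a path in $\mathcal C(x)$ from $f_*(x)$ to $y$, jointly continuous in all variables.

By uniform continuity, we can sample it at finitely many fixed times to get continuous maps $w_0,\dots,w_K$ on $\Gamma$ with steps at most $\delta=\rho/(3\kappa)$. Let $h(x,y)$ be a network within $\delta$ of $(w_1,\dots,w_{K-1})$ on $\Gamma$. By Proposition 4, $(x,y)\mapsto\mathcal P_K(x,(h(x,y),y))$ is a projection. It is also tame.

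**Setup for parts 2 and 3.** Sufficiency in both parts is Theorem 5. For necessity, let $\theta=\rho/10$ and fix a rational $\beta\in(0,\theta/\Lambda]$. Identify $I=[0,\beta]$ with the set of inputs $(\xi,0,\dots,0)$. For $\xi\in I$, the set $\mathcal C(\xi)$ lies within $\theta$ of $\mathcal C_0$.

Let $W$ be the closed $\rho$-neighborhood of $\mathcal C_0$. Consider a path $p$ in $W$ whose endpoints are within $\rho$ of $y_*$. Join its endpoints to $y_*$ by segments and apply $r_0$. This gives a class $[p]\in G$. The class is unchanged by homotopies in $W$ that keep the endpoints within $\rho$ of $y_*$.

Every continuous curve $\sigma:I\to\mathcal C_0$ defines a target
$$f_\sigma(x)=T_{0\to x}\big(\sigma(\min\{x_1,\beta\})\big).$$
By Lemma 11(a), $f_\sigma$ is within $\theta$ of $\sigma$ on $I$.

**Lemma 14.** *Let $\mathcal P$ be a tame layer. There are finitely many disjoint semialgebraic sets $U_i\subset I\times\mathbb R^k$ and elements $e_{ij}\in G$ with the following property. Suppose that $h$ is continuous, $\|\mathcal P(h)-f_\sigma\|_\infty\le\theta$, and $\sigma(\xi)=\sigma(\xi')=y_*$ with $\xi<\xi'$. Then $(\xi,h(\xi))\in U_i$ and $(\xi',h(\xi'))\in U_j$ for some $i,j$, and*
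$$[\sigma|_{[\xi,\xi']}]=e_{ij}.$$

*Proof.* Choose a continuous semialgebraic map $\mathcal P'$ uniformly within $\theta$ of $\mathcal P$, and let
$$U=\{(\xi,z)\in I\times\mathbb R^k:\|\mathcal P'(\xi,z)-y_*\|<4\theta\}.$$
A semialgebraic set has finitely many path components, each of them semialgebraic (Bochnak et al., 1998, Sections 2.4 and 2.5). Let $U_i$ be those of $U$.

The layer maps $I\times\mathbb R^k$ into $W$, and it maps $U$ to within $5\theta$ of $y_*$. Since $I\times\mathbb R^k$ is convex, any two paths in it from $U_i$ to $U_j$ are homotopic through such paths. So their images under $\mathcal P$ have the same class, which we call $e_{ij}$.

Now $\mathcal P(h)$ is within $2\theta$ of $\sigma$ on $I$. Hence $(\xi,h(\xi))$ and $(\xi',h(\xi'))$ lie in $U$. The straight-line homotopy shows that $\sigma$ and $\mathcal P(h)$ have the same class on $[\xi,\xi']$. The latter path is the image under $\mathcal P$ of the graph of $h$, so its class is $e_{ij}$. ∎

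**Necessity in part 2.** Let $\mathcal P$ be tame and universal. Every $y\in\mathcal C_0$ is the value at $0$ of the target $T_{0\to x}(y)$. So the connected set $\mathcal P(0,\mathbb R^k)$ is dense in $\mathcal C_0$, and $\mathcal C_0$ is connected. Every element of $G$ is the class of a loop $\sigma$ on $I$. By universality and Lemma 14, it is one of the finitely many $e_{ij}$.

**Necessity in part 3.** We encode all instances of a given length in a single easy target.

**Lemma 15.** *Let $H$ be a finite quotient of $G$, and let $l\ge1$. Divide $I$ into $2^l$ equal blocks, indexed by the strings $D\in\{0,1\}^l$. There is a continuous curve $\sigma_l:I\to\mathcal C_0$ with the following properties.*

*(a) It equals $y_*$ at the ends of each block. If $D$ encodes an instance of $\mathrm{SWP}(H)$, the class of $\sigma_l$ on block $D$ maps to the answer in $H$.*

*(b) For every fixed $\epsilon>0$, we have $N_{f_{\sigma_l}}(\epsilon)\le\operatorname{poly}(l)$.*

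*Proof.* A circuit with an $l$-bit description has at most $l$ inputs. After padding with identities, it describes a word of length $2^l$. Let invalid strings describe the word of identities. Fix a loop at $y_*$ representing each element of $H$. Divide block $D$ into $2^l$ equal cells, and on each cell let $\sigma_l$ traverse the loop of the corresponding letter. This gives (a).

The fixed loops are finitely many and uniformly continuous. So $2l+O(1)$ digits of $\xi$ determine $\sigma_l(\xi)$ to any fixed accuracy. The value is computed by locating the cell, evaluating $D$ once, and consulting a constant table. Lemma 12 gives a network of size $\operatorname{poly}(l)$ within $\min\{\epsilon,\rho/2\}/\Lambda$ of $\sigma_l(\min\{x_1,\beta\})$. Composing it with a fixed network $\hat T$ from Lemma 11(b) gives (b). ∎

Let $\mathcal P$ be tame and size-preserving, with constants $c,\epsilon_0$. It is universal, so $\mathcal C_0$ is connected and $G$ is finite. Apply Lemma 15 with $H=G$ and $\epsilon=\min\{\epsilon_0,\theta/c\}$. We obtain networks $h_l$ of size $\operatorname{poly}(l)$ with
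$$\|\mathcal P(h_l)-f_{\sigma_l}\|_\infty\le\theta.$$
Given an instance $D$ of length $l$, evaluate $h_l$ at the two ends $\xi,\xi'$ of block $D$. Find the sets $U_i$ and $U_j$ containing $(\xi,h_l(\xi))$ and $(\xi',h_l(\xi'))$, and output $e_{ij}$. By Lemma 14, this is the correct product.

It remains to check that membership in $U_i$ has small circuits, although its defining polynomials may have real coefficients. We need the signs of finitely many fixed polynomials at a rational point with $\operatorname{poly}(l)$ bits. After clearing denominators, each value is a fixed real linear combination of integers computable in polynomial time. Its sign is therefore given by two linear threshold functions of $\operatorname{poly}(l)$ bits. Every threshold function of $b$ bits has integer weights with $O(b\log b)$ bits each (Muroga, 1971), and so has a circuit of polynomial size. Hence $\mathrm{SWP}(G)\in\mathsf{P/poly}$.

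The last statement of the theorem follows from part 3 and (1). ∎

### A.6 Proof of Theorem 9

Suppose $\mathcal C_0$ is simply connected. Apply Proposition 6 with $\delta/3$, and let $g_j$ be a smallest network within $\delta/3$ of $w_j$. These networks form a $\delta$-path of the required length and cost.

For the second statement, let $H$ be a nontrivial finite quotient of $G$, and suppose that the cost bound holds. We keep the notation of Appendix A.5. By Lemma 15, the target $f_{\sigma_l}$ has a $\delta$-path $g_0,\dots,g_L$ of cost $\operatorname{poly}(l)$. On $I$, consider the sequence of functions
$$y_*,\ f_*,\ g_0,\ \dots,\ g_L,\ f_{\sigma_l},\ \sigma_l.$$
Each is within $2\theta$ of $\mathcal C_0$, and consecutive ones are within $\theta$ of each other. Linear interpolation gives a homotopy from the constant $y_*$ to $\sigma_l$ that stays within $3\theta$ of $\mathcal C_0$.

At an end $\xi$ of a block, this homotopy traces a polygonal loop $p_\xi$. For a block $[\xi,\xi']$, it gives
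$$[\sigma_l|_{[\xi,\xi']}]=[p_\xi]^{-1}[p_{\xi'}].$$

The image of $[p_\xi]$ in $H$ can be computed in polynomial time from $\xi$ and the networks. Evaluate each $g_t(\xi)$ and round it to a fixed rational grid of mesh at most $\theta$. Move the vertices $f_*(\xi)$ and $f_{\sigma_l}(\xi)$ to $y_*$. No vertex moves by more than $\theta$, so the loop changes by a homotopy in $W$.

The result is a closed walk of length $L+4$ in a fixed finite graph. Its vertices are $y_*$ and the grid points in $W$, and its edges are the segments between them that lie in $W$. Fix a spanning tree of the component of $y_*$. This assigns an element of $H$ to each oriented edge, and the image of $[p_\xi]$ is the product of these elements along the walk.

With $g_0,\dots,g_L$ as advice, we thus solve every instance of $\mathrm{SWP}(H)$ of length $l$ in polynomial time. By (1), $\mathsf{NP}\subset\mathsf{P/poly}$. ∎
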